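# Robust lossy detection from sparse regular measurements: A counting proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Narayanaswamy, Negi and Khosla gave a single-letter lower bound on the rate at which an i.i.d. vector over a finite alphabet can be detected, to within a given distortion, from noisy measurements on a sparse regular graph. Their argument uses Gallager–Fano bounding and the Gärtner–Ellis theorem. We give a proof based on one union bound and the weak law of large numbers, for any measurement function and any discrete memoryless noise of finite entropy. One point in the statement has to be fixed. The bound is an infimum over competing inputs, and the competitor must be allowed to depend on the noise. With this reading we prove the bound, and also a stronger one. If the competitor is independent of the noise, as the original wording suggests, the bound is false, and we give a counterexample. For noiseless measurements the two readings agree.

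## I. INTRODUCTION

Pooled genetic screening, group testing and detection in sensor networks all ask for a long discrete vector to be recovered from observations that each involve a few of its entries. Rachlin, Negi and Khosla [2] bounded the number of observations needed when each one chooses its entries independently. Narayanaswamy, Negi and Khosla [1] treated *location-regular* networks, in which all entries are measured equally often. This paper gives a short proof of a corrected form of their main theorem.

The argument of [1] assigns a tilting distribution and a threshold to each joint type. It splits the error event by the Gallager–Fano method and applies the Gärtner–Ellis theorem to a likelihood ratio that does not factor over measurements. That last calculation is deferred to a longer version. We have not seen that version, and we know of no other proof. Our proof replaces all of these steps by a count of types.

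To state the result, let $k$ inputs be drawn i.i.d. from a law $P_V$ on a finite set $\mathcal V$. Each of $n$ measurements reads $c$ inputs and each input is read $d$ times, so the rate is $R=k/n=c/d$. A measurement that reads $z\in\mathcal V^c$ returns $y$ with probability $W(y|z)$, where $y$ lies in a finite or countable set $\mathcal Y$. Distortion is measured letter by letter with a function $\rho:\mathcal V^2\to[0,\infty)$.

A *coupling* is a law of $(Z,Z',Y)$ on $\mathcal V^c\times\mathcal V^c\times\mathcal Y$ whose $(Z,Y)$-marginal is
$$P(z,y)=P_V^{\otimes c}(z)\,W(y|z).$$
We assume $H(Y|Z)<\infty$, so that the formulas below are defined. Put $(V,V')=(Z^J,Z'^J)$, where $J$ is an independent uniform index in $\{1,\dots,c\}$. Let $\Pi(D)$ be the set of couplings with $\mathbb E\rho(V,V')\ge D$.

**Theorem 1.1: The bound of [1], taken over all couplings.** *Let*
$$C_{LB}(D)=\inf_{\Pi(D)}\frac{cH(V,V')-H(Z,Z')+H(Y|Z')-H(Y|Z)}{H(V,V')-H(V)}.\tag{1}$$
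*If $R=c/d<C_{LB}(D)$, there is a sequence of location-regular networks for which the probability that maximum likelihood (ML) decoding has distortion at least $D$ tends to zero as $n\to\infty$.*

The proof gives more. Let $\Pi^*(D)$ consist of the couplings in $\Pi(D)$ that satisfy
$$\mathbb E[-\log W(Y|Z')]\le H(Y|Z).\tag{2}$$

**Theorem 1.2: A stronger bound.** *The conclusion of Theorem 1.1 holds whenever $R=c/d<C^*(D)$, where*
$$C^*(D)=\inf_{\Pi^*(D)}\frac{cH(V'|V)-H(Z'|Z,Y)}{H(V'|V)}.\tag{3}$$

The denominators vanish exactly when $Z'$ is a letterwise relabelling of $Z$. We omit such a coupling from the infima unless it is *invisible*, meaning that $W(\cdot|Z')=W(\cdot|Z)$ almost surely. An invisible relabelling has value $0$. Section IV shows that this exception is necessary. An empty infimum is $+\infty$.

**Interpretation of the result**: The term $H(Y|Z')$ depends on the joint law of $Y$ and $Z'$. In [1] the infimum is written over $P_{Z,Z'}$, and $Y$ is generated from $Z$. This suggests using only the couplings in which $Z'-Z-Y$ is a Markov chain. *With that restriction the theorem is false* (Proposition 4.1). The decoder chooses its output after seeing the observations, so its mistakes are correlated with the noise. Theorem 1.1 keeps the formula of [1] and allows this correlation, which can lower the infimum. For noiseless measurements every coupling is Markov, and nothing changes.

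**Earlier work**: The random ensemble and its permutation symmetry are those used in [1], and we prove the symmetry that we need. Counting competitors by joint type under a likelihood constraint is the method of Csiszár and Körner [3]. Wadayama [4] used a first moment count on regular pooling graphs to study exact recovery with a typical set decoder. Our Lemma 3.1 is a conditional, bipartite form of the edge–vertex entropy inequality for random regular graphs; see Bowen [5] and Backhausz and Szegedy [6]. Our contribution is to show that this inequality yields the detection theorem directly, and to correct and strengthen its statement.

Section II describes the model. Section III contains the complete proofs of both theorems. Section IV, which those proofs do not use, gives the counterexample and further comparisons with [1].

## II. MODEL DESCRIPTION

**Model**: Fix $c$ and $d$, and let $n\to\infty$ through the values for which $k=nc/d$ is an integer. A network is a map $\ell:[n]\times[c]\to[k]$ that takes each value exactly $d$ times. The elements of $[n]\times[c]$ are called *sockets*. As in [1], a measurement may read an input more than once.

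The input $\bar v\in\mathcal V^k$ places the word $\bar z=\bar v\circ\ell$ on the sockets. We view $\bar z$ either as $nc$ letters of $\mathcal V$ or as $n$ blocks $z_u\in\mathcal V^c$. Given the input and the network, the observations $y_u$ are independent with laws $W(\cdot|z_u)$. A measurement function $\Psi$ followed by noise $P_{Y|X}$ corresponds to $W(y|z)=P_{Y|X}(y|\Psi(z))$.

**Decoder**: For a *candidate* $\bar v'\in\mathcal V^k$, write $\bar z'=\bar v'\circ\ell$. The ML decoder returns a candidate that maximizes
$$W^n(\bar y|\bar z')=\prod_u W(y_u|z'_u),$$
with ties broken arbitrarily. It errs if $\frac1k\sum_i\rho(v_i,v'_i)\ge D$. Logarithms are to base 2, with $-\log0=\infty$ and $0\cdot\infty=0$.

## III. ANALYSIS

**Outline**: We choose the network uniformly at random, independently of the input. It suffices to show that the average error probability tends to zero, since for each $n$ some network does at least as well as the average. We show that all candidates satisfy one entropy inequality, and then apply it to the decoder's output.

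### A. Random measurements and types

**Types**: Fix a word $s$ of length $m$ in which the letter $a$ occurs $m_a$ times. For a finite alphabet $\mathcal B$, divide $\mathcal B^m$ into classes according to joint type with $s$, and put $K=\prod_a(1+m_a)^{|\mathcal B|}$. There are at most $K$ classes. A class whose empirical conditional entropy given $s$ is $H$ contains between $2^{mH}/K$ and $2^{mH}$ words. These are the usual multinomial estimates [7, Theorems 11.1.1 and 11.1.3], applied separately to the positions of each letter of $s$.

By the *type of a candidate* we mean the empirical law of the $n$ triples $(z_u,z'_u,y_u)$. Every input occupies $d$ sockets. Hence the law of $(V,V')$ under this type is exactly the joint type of $(\bar v,\bar v')$.

**Typicality**: For every $P$-integrable function $g$,
$$\frac1n\sum_u g(z_u,y_u)\longrightarrow \mathbb E_P\,g\quad\text{in probability.}\tag{4}$$
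To see this, first fix the network. Each measurement shares an input with at most $cd$ measurements, so the frequency of a block $a$ in $\bar z$ has variance at most $cd/n$. The block $z_u$ has law $P_V^{\otimes c}$ unless measurement $u$ repeats an input, which has probability $O(1/n)$ in the random network. So the frequency of $a$ converges in probability to $P_V^{\otimes c}(a)$. Given $\bar z$, the observations with $z_u=a$ are i.i.d. The weak law of large numbers, applied to each of the finitely many blocks that can occur, gives (4).

### B. An entropy inequality for all candidates

**Lemma 3.1.** *For every $\varepsilon>0$, with probability tending to one, the type of every candidate satisfies*
$$(c-R)\,H(V'|V)\le H(Z'|Z,Y)+\varepsilon.\tag{5}$$

*Proof.* Condition on $(\bar v,\bar z,\bar y)$. The observations depend on the network only through $\bar z$, so $\ell$ is uniform among the networks with $\bar v\circ\ell=\bar z$. This law is invariant under the socket permutations that preserve $\bar z$. These permutations act transitively on each class of words in $\mathcal V^{nc}$ having a given joint type with $\bar z$. Thus, for a fixed candidate, $\bar z'$ is uniform on the class determined by the joint type of $(\bar v,\bar v')$.

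Fix a possible type $\pi$ and put $h=H_\pi(V'|V)$. The type estimates give three counts.

- At most $2^{kh}$ candidates have the joint type with $\bar v$ that $\pi$ prescribes.
- For each of them, $\bar z'$ is uniform on at least $2^{nch}/K_1$ words, where $K_1=(nc+1)^{|\mathcal V|^2}$.
- At most $2^{nH_\pi(Z'|Z,Y)}$ words $\bar z'$ form the type $\pi$ with $(\bar z,\bar y)$.

The conditional probability that some candidate has type $\pi$ is therefore at most
$$K_1\,2^{\,kh-nch+nH_\pi(Z'|Z,Y)}.$$
If $\pi$ violates (5), this is at most $K_12^{-n\varepsilon}$.

Let $m(a,b)$ count the measurements with $(z_u,y_u)=(a,b)$. There are at most $K_2=\prod_{a,b}(1+m(a,b))^{|\mathcal V|^c}$ possible types. So (5) fails for some candidate with conditional probability at most $K_1K_22^{-n\varepsilon}$. If $\mathcal Y$ is finite, $K_2$ is polynomially bounded and we are done.

If $\mathcal Y$ is countable, Jensen's inequality gives
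$$\frac1n\,\mathbb E\log K_2\le|\mathcal V|^c\sum_{a,b}\frac{\log(1+nW(b|a))}{n}.$$
Each term tends to zero and is at most $W(b|a)\log e$, which is summable. Hence $\frac1n\log K_2\to0$ in probability, which again suffices. ∎

### C. The decoder's output

*Proof of Theorem 1.2.* Suppose that the average error probability does not tend to zero. We show that $C^*(D)\le R$.

Along a subsequence, the error event has probability bounded away from zero. Apply (4) to indicator functions and to $-\log W$, and apply Lemma 3.1. Along a further subsequence we can then select outcomes in which the decoder errs and the types $\pi_n$ of its outputs satisfy:

1. the $(Z,Y)$-marginal of $\pi_n$ tends to $P$ in total variation;
2. $\mathbb E_{\pi_n}[-\log W(Y|Z)]\to H_P(Y|Z)$;
3. $(c-R)H_{\pi_n}(V'|V)\le H_{\pi_n}(Z'|Z,Y)+o(1)$.

Pass to a subsequence on which $\pi_n$ converges pointwise to some $\pi$. Since $Z'$ takes finitely many values, property 1 shows that $\pi$ is a coupling and that the convergence holds in total variation.

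The distortion and $H(V'|V)$ pass to the limit by continuity. So does $H(Z'|Z,Y)$, since it is an average of entropies that are bounded by $c\log|\mathcal V|$ and converge wherever $P(z,y)>0$. Therefore $\pi\in\Pi(D)$, and under $\pi$,
$$cH(V'|V)-H(Z'|Z,Y)\le R\,H(V'|V).\tag{6}$$

The decoder's output is at least as likely as the true input. By Fatou's lemma and property 2,
$$\mathbb E_\pi[-\log W(Y|Z')]\le\liminf_n\mathbb E_{\pi_n}[-\log W(Y|Z')]\le\lim_n\mathbb E_{\pi_n}[-\log W(Y|Z)]=H_P(Y|Z).$$
Thus $\pi\in\Pi^*(D)$.

If $H(V'|V)>0$, then (6) gives $C^*(D)\le R$. Otherwise $Z'$ is a relabelling of $Z$, and (2) reads $\mathbb E\,D_{KL}(W(\cdot|Z)\,\|\,W(\cdot|Z'))\le0$. The relabelling is then invisible, so $C^*(D)\le0<R$. ∎

*Proof of Theorem 1.1.* Take any coupling in $\Pi^*(D)$. Since $H(Z)=cH(V)$ and conditioning reduces entropy,
$$cH(V,V')-H(Z,Z')=cH(V'|V)-H(Z'|Z)\le cH(V'|V)-H(Z'|Z,Y).\tag{7}$$
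Gibbs' inequality and (2) give
$$H(Y|Z')\le\mathbb E[-\log W(Y|Z')]\le H(Y|Z).$$
So the numerator in (1) is at most the numerator in (3), and the denominators are equal. Invisible relabellings have value $0$ in both. Hence $C_{LB}(D)\le C^*(D)$, and Theorem 1.2 applies. ∎

**Two variants**: First, suppose that the decoder maximizes likelihood only over candidates whose letter frequencies are within $k^{-1/3}$ of $P_V$. The true input qualifies with probability tending to one, and the limit $\pi$ has $V'\sim P_V$. For this decoder, both theorems therefore hold with the constraint $V'\sim P_V$ added to the infima.

Second, for fixed $c$ and $d$, the probability that no measurement repeats an input tends to $e^{-(c-1)(d-1)/2}>0$ [8]. Conditioning on this event shows that the networks can be chosen without repeated inputs.

## IV. SOME RESULTS

**Erased measurements**: Take uniform binary inputs, Hamming distortion and any $c\ge1$. Each measurement reports its whole block $Z$ with probability $1/2$, and is erased otherwise.

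**Proposition 4.1: Markov couplings do not suffice.** *In this model, the infimum in (1) restricted to Markov chains $Z'-Z-Y$ is at least $c/2$ for every $D>0$. However, at rate $R=c/3$ and distortion $D=1/32$, every location-regular network and every decoder have error probability at least $1/32$.*

*Proof.* Put $A=cH(V,V')-H(Z,Z')$. By subadditivity and concavity of entropy, $A\ge0$. In a Markov coupling the erasure is independent of $(Z,Z')$, so $H(Y|Z')-H(Y|Z)=\frac12H(Z|Z')$. The numerator in (1) is therefore
$$A+\tfrac12H(Z|Z')\ \ge\ \tfrac12\big(A+H(Z|Z')\big)=\tfrac12\big(cH(V,V')-H(Z')\big)\ \ge\ \tfrac c2H(V'|V),$$
where we used $H(Z')\le c=cH(V)$. The only invisible relabelling is the identity, which has zero distortion. This proves the first claim.

An input belongs to at most $d$ measurements, and all of them are erased with probability at least $2^{-d}$. Given that event, any decoder gets this input wrong with probability $1/2$. The expected distortion is thus at least $2^{-d-1}$. It is also at most $D+P_e$, where $P_e$ is the error probability. Hence
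$$P_e\ge2^{-d-1}-D.\tag{8}$$
Take $d=3$ and $D=1/32$. ∎

Adding the constraint $V'\sim P_V$ can only raise the infimum, so it does not repair the Markov reading.

**Evaluating the bounds**: Theorem 1.2 is nearly sharp in the same model. Let $0<D<1/2$ and take a coupling in $\Pi^*(D)$. Let $E$ be the erasure indicator and put $\delta=\Pr(V'\ne V)\ge D$. Condition (2) forces $Z'=Z$ when there is no erasure, so $H(E|V,V')\le1-\delta$. Also $H(Z'|Z,Y)\le cH(V'|V,E)$. The numerator in (3) is therefore at least $cI(V';E|V)\ge c\delta$.

The denominator is at most the binary entropy of $\delta$, and hence at most $\delta\log(e/\delta)$. Thus $C^*(D)\ge c/\log(e/D)$. Every degree $d>\log(e/D)$ is sufficient, while (8) shows that $d\ge\log(1/(2D))$ is necessary. These thresholds differ by less than $2.5$.

**Invisible relabellings**: These cannot be omitted from (1). Take uniform binary inputs, Hamming distortion, $c=2$ and $Y=Z^1\oplus Z^2$. The numerator in (1) equals $2H(V,V')-H(Z')-H(Z|Y,Z')$. Here $H(Z')\le2H(V')$. Also $H(Z|Y,Z')\le H(V|V')$, because $Y$ and either coordinate determine $Z$. The numerator is thus at least $H(V|V')\ge H(V'|V)$, and every ratio with a positive denominator is at least $1$. Yet complementing all inputs changes no observation. At $D=1/2$, every decoder therefore errs with probability at least $1/2$, at every rate.

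**An infimum over pairs only**: There is also a valid bound that optimizes over $P_{Z,Z'}$ alone. It is the regular counterpart of the divergence bound in [2, Theorem 1].

**Corollary 4.2.** *Put $Q(y|z)=\sum_{z'}P_{Z'|Z}(z'|z)W(y|z')$. Theorem 1.1 remains true when $H(Y|Z')$ in (1) is replaced by $\mathbb E_P[-\log Q(Y|Z)]$.*

*Proof.* For a coupling in $\Pi^*(D)$, apply Gibbs' inequality with the conditional law $P_{Z'|Z}(z'|z)W(y|z')/Q(y|z)$, and then use (2). This gives
$$H(Z'|Z,Y)\le H(Z'|Z)+H(Y|Z)-\mathbb E_P[-\log Q(Y|Z)].$$
By the identity in (7), the modified numerator is at most the numerator in (3). Now apply Theorem 1.2. ∎

**Comparison with the Gallager–Fano argument**: Finally we show that, for finite $\mathcal Y$ and up to an arbitrarily small increase in $D$, Theorem 1.2 covers every rate that the method of [1] can certify.

For a joint type $\lambda$ of the input with a candidate, let $Q^\lambda$ be the average of $W^n(\bar y|\bar z')$ over the words $\bar z'\in\mathcal V^{nc}$ having joint type $\lambda$ with $\bar z$. This is the tilting distribution of [1]. That argument places a threshold between $R\,H_\lambda(V'|V)$ and a normalized log-likelihood ratio. It requires, for some $\varepsilon>0$ and with probability tending to one, that
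$$\frac1n\log\frac{W^n(\bar y|\bar z)}{Q^\lambda}\ \ge\ R\,H_\lambda(V'|V)+\varepsilon\quad\text{for all $\lambda$ of distortion at least $D$.}\tag{9}$$

**Proposition 4.3.** *If $\mathcal Y$ is finite and (9) holds with probability tending to one for some $\varepsilon>0$, then $R<C^*(D')$ for every $D'>D$.*

*Proof.* Fix $\pi\in\Pi^*(D')$. For each observed pair $(a,b)$ and each $a'\ne a$, change the block from $a$ to $a'$ in
$$d\,\lfloor m(a,b)\,\pi(a'|a,b)/d\rfloor$$
of the measurements with $(z_u,y_u)=(a,b)$, using disjoint sets of measurements. Call the resulting word $\bar z'$. By (4), its type with $(\bar z,\bar y)$ tends to $\pi$ in probability.

All counts of letter pairs in $(\bar z,\bar z')$ are multiples of $d$. Their joint type $\lambda$ is therefore also the joint type of $\bar v$ with some candidate. Its distortion is at least $D$ with probability tending to one.

Every triple that occurs has $W(y|z)W(y|z')>0$. So (2) gives $W^n(\bar y|\bar z')\ge2^{-o(n)}W^n(\bar y|\bar z)$, where error terms are in probability. The likelihood of $\bar z'$ is shared by at least $2^{nH_\pi(Z'|Z,Y)-o(n)}$ of the at most $2^{ncH_\pi(V'|V)+o(n)}$ words over which $Q^\lambda$ averages. Substituting in (9) and taking the limit gives
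$$cH_\pi(V'|V)-H_\pi(Z'|Z,Y)\ge R\,H_\pi(V'|V)+\varepsilon.$$
This forces $H_\pi(V'|V)>0$, and the ratio in (3) is at least $R+\varepsilon/\log|\mathcal V|$. ∎
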